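# Joint Spectral Regions of $n$-Cycle Stochastic Matrices: A Characterization for Any Number of Nonreal Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

The possible locations of one eigenvalue of a row-stochastic matrix supported on a directed cycle with self-loops were recently determined, first for four states and then for $n$ states. We determine which $r$ points of the upper half-plane can be eigenvalues of the same such matrix, for all $n$ and $r$. For each choice of winding numbers, we give necessary and sufficient conditions in the form of $2r$ recursively defined inequality tests. The resulting region is homeomorphic to the cone over the cyclic polytope $C(n,2r-1)$. Its boundary is attained by $2\binom{n-r}{r-1}$ explicit matrix families, and it consists exactly of the tuples that determine the loop weights up to order. Every tuple in the region has a unique realization in a normal form with at most $2r$ distinct loop weights. We also obtain a normal form when real eigenvalues are prescribed, and a criterion for a tuple to be an interior point of such a region for all large $n$.

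## 1 Introduction

A zero pattern restricts the eigenvalues of a stochastic matrix. Ran and Teng [1] studied these restrictions in dimension three and conjectured the nonreal eigenvalue region for the directed 4-cycle with self-loops. Verbeken, Vagenende, Guerry, Algaba and Ginis [2] proved the characterization. Verbeken and Ginis [3] then extended it to cycles of every length.

These theorems locate one eigenvalue and leave the others free. A cycle with five or more states can have several oscillating modes, and they constrain each other. For example, an eigenvalue on the boundary of its region fixes the whole spectrum. This raises a question that the planar regions do not answer: which eigenvalues can occur together, and which matrices realize them?

We answer this question for any number of nonreal eigenvalues on a cycle of any length. The segment and the algebraic arc that bound the region of [2] are the first case of a general pattern, in which the boundary pieces correspond to the facets of a cyclic polytope.

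Section 2 reviews earlier work and formulates the problem. Section 3 states the results and outlines the proof. Section 4 discusses special cases and limitations. The appendices contain the complete proofs.

## 2 Mathematical Background

### 2.1 Spectral Regions of Cycle Matrices

The eigenvalue region of all $n\times n$ stochastic matrices is due to Dmitriev and Dynkin [4] and Karpelevich [5]. We consider, for $n\ge3$, the subclass

$$
A(\alpha)=\begin{pmatrix}
\alpha_1&1-\alpha_1&&\\
&\alpha_2&\ddots&\\
&&\ddots&1-\alpha_{n-1}\\
1-\alpha_n&&&\alpha_n
\end{pmatrix},\qquad \alpha_j\in[0,1).
$$

We call the $\alpha_j$ the *weights*. The characteristic polynomial is

$$
\chi_\alpha(x)=\prod_j(x-\alpha_j)-E(\alpha),\qquad E(\alpha)=\prod_j(1-\alpha_j).
$$

It is symmetric in the weights, so we work throughout in

$$
\Delta=\{\alpha:\ 0\le\alpha_1\le\dots\le\alpha_n<1\}.
$$

For $n=4$, the theorem of [2] describes the eigenvalues $a+ib$ with $b>0$ by

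$$
a\ge0,\qquad a+b\le1,\qquad G(a,b)=(b^2+a^2+a)^2+2a^2-b^2\ge0 .
$$

For general $n$, the boundary found in [3] alternates between segments, attained with all weights equal, and arcs, attained with one nonzero weight. Both proofs optimize a convex function of angles with a fixed sum. That reduction is adapted to a single eigenvalue.

In related work, Kolchinsky, Ohga and Ito [6] bound individual eigenvalues of Markov generators using winding numbers. Verbeken and Ginis [7] treat several eigenvalues in orders four and five, without a prescribed zero pattern.

### 2.2 Power Sums and the Alternation Method

Our method comes from moment problems. Counting sign changes to identify extremal solutions is classical in the theory of Chebyshev systems [8]. For the power sums of $n$ real variables, extremal points have alternately repeated and simple coordinates, and the fibres of ordered points are connected. This theory is due to Ursell [9], Arnold, Givental and Kostov [10], and Meguerditchian [11].

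Acevedo, Blekherman, Debus and Riener [12] proved that the power-sum image of a simplex has the combinatorial structure of a cyclic polytope. Their theorem is the model for our description of the boundary. Riener and Schabert [13] showed that linear slices of the set of real-rooted polynomials contain polynomials with few distinct roots. Our bounds on the number of distinct weights are of that kind.

### 2.3 The Joint Problem

Let $\mathbb C_+$ be the open upper half-plane. For $x\in\mathbb C_+\cup\mathbb R$ other than a weight, put

$$
f_\alpha(x)=\prod_j\frac{x-\alpha_j}{1-\alpha_j},\qquad
L_\alpha(x)=\sum_j\operatorname{Log}\frac{x-\alpha_j}{1-\alpha_j},
$$

with arguments in $[0,\pi]$. No weight is an eigenvalue, and $x$ is an eigenvalue exactly when $L_\alpha(x)=2\pi ik$ for an integer $k$. As in [3, 6], we call $k$ the *winding number*. For $x\in\mathbb C_+$ it satisfies $1\le k<n/2$. For real $x$, it is half the number of weights above $x$.

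For distinct integers $k_1,\dots,k_r\in[1,n/2)$, define the *joint spectral region*

$$
R_{\mathbf k}=\{\boldsymbol\lambda\in\mathbb C_+^r:\ \text{some }\alpha\in\Delta\text{ satisfies }L_\alpha(\lambda_l)=2\pi ik_l\text{ for all }l\}.
$$

Note that $2r\le n-1$. We call such an $\alpha$ a *realization* of $\boldsymbol\lambda$, with $\mathbf k$ understood. Boundaries are taken in $\mathbb C_+^r$.

Distinct eigenvalues in $\mathbb C_+$ have distinct winding numbers (Lemma 1). Hence distinct points $\lambda_1,\dots,\lambda_r\in\mathbb C_+$ are eigenvalues of one $A(\alpha)$ exactly when $\boldsymbol\lambda$ lies in one of the finitely many $R_{\mathbf k}$.

### 2.4 Contribution

Theorem 1 characterizes every $R_{\mathbf k}$, together with its boundary, its topology and its extremal realizations. The region for $(n,r)=(4,1)$ is that of [2], and the regions for $r=1$ are those of [3]. To our knowledge, the characterization for $r\ge2$ is new. Theorem 2 allows real eigenvalues, and Theorem 3 treats long cycles.

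The proofs use no result of [2, 3] or [8–13]. Two classical theorems, stated in Step 8 of Appendix A, are needed only for Theorem 1(c).

## 3 The Joint Spectral Region

### 3.1 Setting Up the Theorem

**The matrix families.** Put $\alpha_0=0$ and let

$$
J(\alpha)=\{j\in\{1,\dots,n\}:\ \alpha_j>\alpha_{j-1}\}.
$$

Let $s\le n-1$. An $s$-element subset of $\{1,\dots,n\}$ has *type $-$* if it is a disjoint union of $\lfloor s/2\rfloor$ pairs $\{j,j+1\}$ and, when $s$ is odd, the set $\{1\}$. It has *type $+$* if it is the disjoint union of $\{n\}$ and an $(s-1)$-element set of type $-$. Define

$$
\Gamma_s^\pm=\{\alpha\in\Delta:\ J(\alpha)\text{ is contained in an }s\text{-element set of type }\pm\}.
$$

Each such set gives one family with $s$ free parameters. The most important cases are listed below. Here $x^{[m]}$ means $m$ copies of $x$, the entries are weakly increasing, $m_0\ge0$, and all other $m_l\ge1$.

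| Set | Form of $\alpha$ | Number of families |
|---|---|---|
| $\Gamma_{2r}^+$ | $(x_1^{[m_1]},y_1,\dots,x_r^{[m_r]},y_r)$ | $\binom{n-r-1}{r-1}$ |
| $\Gamma_{2r-1}^-$ | $(x_1^{[m_1]},y_1,\dots,y_{r-1},x_r^{[m_r]})$ | $\binom{n-r}{r-1}$ |
| $\Gamma_{2r-1}^+$ | $(0^{[m_0]},y_1,x_1^{[m_1]},\dots,x_{r-1}^{[m_{r-1}]},y_r)$ | $\binom{n-r}{r-1}$ |

**The moments.** For $\boldsymbol\lambda\in\mathbb C_+^r$ with distinct entries, let

$$
w(t)=(1-t)\prod_{l=1}^r(t-\lambda_l)(t-\overline{\lambda_l}).
$$

This polynomial is positive on $[0,1)$. Define

$$
M_m(\alpha)=\sum_{j=1}^n\int_0^{\alpha_j}\frac{t^m}{w(t)}\,dt,\qquad
c_m=2\operatorname{Re}\sum_{l=1}^r\frac{\lambda_l^m}{w'(\lambda_l)}\bigl(2\pi ik_l-n\operatorname{Log}\lambda_l\bigr).
$$

**Theorem 1 (Joint spectral region for an $n$-cycle row-stochastic matrix).** *Let $n\ge3$, let $k_1,\dots,k_r\in[1,n/2)$ be distinct integers, and let $\boldsymbol\lambda\in\mathbb C_+^r$ have distinct entries. If $\boldsymbol\lambda\in R_{\mathbf k}$, then*

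$$
\begin{aligned}
&(\mathrm I_0)\qquad c_0\ge0,\\
&(\mathrm I_s)\qquad M_s(\alpha^{s,-})\le c_s\le M_s(\alpha^{s,+})\qquad(1\le s\le2r-1).
\end{aligned}
$$

*Here $\alpha^{s,\pm}$ is the solution in $\Gamma_s^\pm$ of the equations $M_m=c_m$, $0\le m<s$. It exists and is unique whenever $(\mathrm I_0),\dots,(\mathrm I_{s-1})$ hold.*

*Conversely, $(\mathrm I_0),\dots,(\mathrm I_{2r-1})$ imply $\boldsymbol\lambda\in R_{\mathbf k}$.*

*Moreover:*

**(a)** *Each $\boldsymbol\lambda\in R_{\mathbf k}$ has exactly one realization in $\Gamma_{2r}^+$ and exactly one in $\Gamma_{2r}^-$. Its realizations form a compact connected set. On that set, these two points are respectively the unique minimizer and the unique maximizer of $E$.*

**(b)** *The region $R_{\mathbf k}$ is closed in $\mathbb C_+^r$. For $\boldsymbol\lambda\in R_{\mathbf k}$, the following are equivalent:*

- *(i) $\boldsymbol\lambda$ is a boundary point;*
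- *(ii) $\boldsymbol\lambda$ has only one realization;*
- *(iii) $\boldsymbol\lambda$ has a realization in $\Gamma_{2r-1}^-\cup\Gamma_{2r-1}^+$.*

**(c)** *There is a homeomorphism from $R_{\mathbf k}$ onto the cone*

$$
K=\operatorname{cone}\{(1,j,\dots,j^{2r-1}):\ 1\le j\le n\}
$$

*over the cyclic polytope $C(n,2r-1)$. It maps the parts of $R_{\mathbf k}$ realized by the $2\binom{n-r}{r-1}$ families in (iii) onto the facets of $K$, one facet for each family.*

### 3.2 Real Eigenvalues and Long Cycles

When real eigenvalues are prescribed, the corresponding polynomial $w$ can change sign on $[0,1)$. The following definition takes this into account.

Call an index $j$ *lowerable* if $j\in J(\alpha)$, and *raisable* if $j+1\in J(\alpha)$ or $j=n$. Let $w$ be a real polynomial that vanishes at no weight, and let $\sigma=\pm1$. A *$\sigma$-chain of length $s+1$* is a sequence $j_0<\dots<j_s$ such that, with

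$$
e_a=\sigma(-1)^{s-a}\operatorname{sgn}w(\alpha_{j_a}),
$$

the index $j_a$ is raisable when $e_a=1$ and lowerable when $e_a=-1$. We call the chain positive or negative according to $\sigma$.

**Theorem 2 (Arbitrary prescribed factors).** *Let $q$ be a real monic polynomial of degree $s\ge1$ with $q(1)\ne0$, and let $w=(1-t)q$. Assign a winding number to each root of $q$ in $\mathbb C_+\cup\mathbb R$. Let $X$ be the set of $\alpha\in\Delta$ for which $q$ divides $\chi_\alpha$ and these roots have the assigned winding numbers.*

*If $X$ is nonempty, then it is connected and contains exactly one point with no negative chain of length $s+1$. This point has at most $s$ distinct positive weights and is the unique maximizer of $E$ on $X$. It is the only point of $X$ if and only if it also has no positive chain of length $s+1$.*

A real root of winding number $k$ exceeds $\alpha_j$ exactly when $j\le n-2k$. The signs of $w(\alpha_j)$ are therefore known in advance, and the chain conditions are conditions on $J(\alpha)$ alone.

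**Theorem 3 (Long cycles).** *Let $\lambda_1,\dots,\lambda_r\in\mathbb C_+$ be distinct, and put $g_l(t)=\log\bigl(|\lambda_l-t|/(1-t)\bigr)$. The following are equivalent:*

1. *For some $n$, the tuple $\boldsymbol\lambda$ is an interior point of some $R_{\mathbf k}$.*
2. *For every sufficiently large $n$, it is an interior point of some $R_{\mathbf k}$.*
3. *No nontrivial real linear combination of $g_1,\dots,g_r$ is nonnegative on $[0,1)$.*

### 3.3 The Proof Strategy

The argument has three parts.

1. Partial fractions turn the $r$ complex eigenvalue equations into the $2r$ real equations $M_m=c_m$.
2. We impose these equations one at a time. With the first $s$ moments fixed, a $\sigma$-chain of length $s+1$ gives a path along which $\sigma M_s$ increases. A point without such a chain is the strict global maximizer of $\sigma M_s$.
3. Every connected component of the constraint set must then contain this maximizer. So the set is connected, and the next moment fills an interval with known endpoints.

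The moments themselves depend on $\boldsymbol\lambda$. A separate inverse function argument therefore identifies the boundary in eigenvalue coordinates.

## 4 Discussion

### 4.1 What the Theorem Gives

**One eigenvalue.** The set $\Gamma_1^-$ consists of the uniform weights and $\Gamma_1^+$ of the one-loop weights. For $n=4$, their eigenvalues trace the segment $a+b=1$ and the arc $G=0$ of [2]. The set $\Gamma_2^+$ is the two-weight family $(x^{[n-1]},y)$ of [3, Corollary 6.3].

**Two eigenvalues.** For $n\ge5$, the region is four-dimensional and has $2(n-2)$ boundary pieces. They are attained by

$$
(x_1^{[m]},y,x_2^{[n-1-m]})\quad(1\le m\le n-2),\qquad
(0^{[m]},y_1,x^{[n-2-m]},y_2)\quad(0\le m\le n-3).
$$

**The number of weights is optimal.** Points of $\Delta$ with fewer than $2r$ distinct weights form finitely many families with at most $2r-1$ parameters. Nonreal eigenvalues are simple, so they depend smoothly on these parameters, and the resulting tuples have measure zero. On the other hand, $R_{\mathbf k}$ has interior points by (b) and (c).

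**Positive loops.** Ran and Teng require every weight to be positive. A point of $\Gamma_{2r}^+$ with $\alpha_1=0$ lies in $\Gamma_{2r-1}^+$. Hence every interior point of $R_{\mathbf k}$ is realized with positive weights.

### 4.2 Limitations

1. **Implicit endpoints.** The inequalities $(\mathrm I_s)$ involve the unique solutions of $s$ equations on explicit $s$-parameter families. We do not give these solutions in closed form.
2. **Overlapping regions.** Regions with different winding numbers may overlap. Theorem 1 decides membership in their union, but it does not say which boundary pieces remain on the boundary of that union. For $r=1$, this is done in [3].
3. **Real eigenvalues.** Theorem 2 gives a normal form and a uniqueness criterion. The inequalities and the boundary description are proved only for nonreal eigenvalues.

## Appendix A: Proof of Theorem 1

**1) Winding numbers.** For $1\le j\le n$, put

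$$
h_j(\alpha)=\max\{|f_\alpha(x)|:\ \alpha_{j-1}\le x\le\alpha_j\}.
$$

Thus $h_j(\alpha)>0$ exactly when $j\in J(\alpha)$.

**Lemma 1.** *For $1\le k<n/2$, the matrix $A(\alpha)$ has at most one eigenvalue in $\mathbb C_+$ of winding number $k$, and this eigenvalue is simple. It exists if and only if $h_{n-2k+1}(\alpha)<1$.*

*Proof.* The derivative $L_\alpha'(x)=\sum_j(x-\alpha_j)^{-1}$ has negative imaginary part on $\mathbb C_+$. In particular, nonreal eigenvalues are simple. If $\lambda\in\mathbb C_+$ and $\mu\ne\lambda$ lies in the domain of $L_\alpha$, then

$$
\frac{L_\alpha(\lambda)-L_\alpha(\mu)}{\lambda-\mu}=\int_0^1L_\alpha'\bigl(\mu+t(\lambda-\mu)\bigr)\,dt\ne0 .
$$

Give conjugate eigenvalues the same winding number. The eigenvalues of winding number $k$ then either form one conjugate pair or are all real.

For $1\le k<n/2$, the real ones are the solutions of $f_\alpha=1$ in $(\alpha_{n-2k},\alpha_{n-2k+1})$. There $f_\alpha$ is positive and $(\log f_\alpha)''<0$. So there are at most two solutions, counted with multiplicity, and there is at least one exactly when $h_{n-2k+1}\ge1$.

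For $k=0$, and for $k=n/2$ when $n$ is even, there is at most one eigenvalue, counted with multiplicity, because $f_\alpha'\neq0$ outside $[\alpha_1,\alpha_n]$. These upper bounds add up to $n$, so all of them are attained. The lemma follows. ∎

**2) Eigenvalue equations $\Leftrightarrow$ moment equations.** For $m<2r$, the function $t^m/w(t)$ has simple poles and is $O(t^{-2})$ at infinity. Its residues therefore sum to zero, and for $t\in[0,1)$,

$$
\frac{t^m}{w(t)}=2\operatorname{Re}\sum_l\frac{\lambda_l^m}{w'(\lambda_l)}\Bigl(\frac1{t-\lambda_l}-\frac1{t-1}\Bigr).
\tag{1}
$$

Define the real-linear map $T_{\boldsymbol\lambda}:\mathbb C^r\to\mathbb R^{2r}$ by

$$
T_{\boldsymbol\lambda}(z)=\Bigl(2\operatorname{Re}\sum_l\frac{\lambda_l^mz_l}{w'(\lambda_l)}\Bigr)_{0\le m<2r}.
$$

It is invertible, because the Vandermonde matrix of the $2r$ distinct numbers $\lambda_l,\overline{\lambda_l}$ is invertible. Integrating (1) from $0$ to $\alpha_j$ and summing over $j$ gives

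$$
\bigl(M_m(\alpha)-c_m\bigr)_{0\le m<2r}=T_{\boldsymbol\lambda}\Bigl(\bigl(L_\alpha(\lambda_l)-2\pi ik_l\bigr)_l\Bigr).
\tag{2}
$$

Hence $\alpha$ realizes $\boldsymbol\lambda$ exactly when $M_m(\alpha)=c_m$ for all $m<2r$.

**3) Comparison of two weight vectors.** In this step and the next, $w$ is any real polynomial and $s\ge1$. Call $\alpha,\beta\in\Delta$ *compatible* if, for every $j$, the polynomial $w$ has no zero on the closed segment between $\alpha_j$ and $\beta_j$. For such points, put

$$
D_m(\alpha,\beta)=\sum_j\int_{\alpha_j}^{\beta_j}\frac{t^m}{w(t)}\,dt .
$$

**Lemma 2 (Comparison).** *Let $\alpha\ne\beta$ be compatible. If $D_m(\alpha,\beta)=0$ for $m<s$ and $\sigma D_s(\alpha,\beta)\ge0$, then $\alpha$ has a $\sigma$-chain of length $s+1$.*

*Proof.* Consider the indices $j$ with $\beta_j\ne\alpha_j$. Let $I_j$ be the open interval between these two numbers, and put

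$$
\eta_j=\operatorname{sgn}\bigl((\beta_j-\alpha_j)w(\alpha_j)\bigr).
$$

If $j<j'$ and $\eta_j\ne\eta_{j'}$, then $\sup I_j\le\inf I_{j'}$. When the two weights move in opposite directions, this is one of the inequalities $\beta_j\le\beta_{j'}$ and $\alpha_j\le\alpha_{j'}$. Otherwise $w$ has opposite signs on the two closed segments. They are then disjoint, and $\alpha_j\le\alpha_{j'}$ determines their order.

List these indices in increasing order and split the list into maximal groups on which $\eta_j$ is constant. Suppose there are $p+1$ groups, and let $\eta$ be the sign of the last one. Choose $z_1<\dots<z_p$ separating the intervals of consecutive groups, and let $P(t)=\prod_a(t-z_a)$. Each integral $\int_{\alpha_j}^{\beta_j}P/w$ with $\beta_j\ne\alpha_j$ has sign $\eta$. Hence

$$
\eta\sum_j\int_{\alpha_j}^{\beta_j}\frac{P(t)}{w(t)}\,dt>0 .
$$

This excludes $p<s$. If $p=s$, it gives $\eta D_s>0$, so $\eta=\sigma$. Whether $p=s$ or $p>s$, there are thus $s+1$ consecutive groups of which the last has sign $\sigma$.

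Pick an index $j$ from each of these groups. If $\beta_j>\alpha_j$, replace $j$ by the last index at which $\alpha$ has the same value. That index is raisable, and it belongs to the same group because $\beta$ is weakly increasing. If $\beta_j<\alpha_j$, replace $j$ by the first index at which $\alpha$ has the same value. It again belongs to the same group, and it is lowerable since $\alpha_j>\beta_j\ge0$. The chosen indices form a $\sigma$-chain. ∎

**4) Motion along a chain.**

**Lemma 3 (Deformation).** *Suppose that $w$ vanishes at no weight of $\alpha$, and that $\alpha$ has a $\sigma$-chain of length $s+1$. Then there is a continuous path $\beta(\varepsilon)\in\Delta$, $0\le\varepsilon\le\varepsilon_0$ with $\varepsilon_0>0$, of points compatible with $\alpha$, such that $\beta(0)=\alpha$ and*

$$
D_m(\alpha,\beta(\varepsilon))=0\quad(m<s),\qquad D_s(\alpha,\beta(\varepsilon))=\sigma\varepsilon .
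$$

*For $\varepsilon>0$, the point $\beta(\varepsilon)$ has at least $s+1$ distinct positive weights.*

*Proof.* Let $x_a=\alpha_{j_a}$ and $S_0(t)=\prod_{a=0}^s(t-x_a)$. If $x_a=x_{a+1}$, then $j_a$ is not raisable and $j_{a+1}$ is not lowerable. So $e_a=-1$, $e_{a+1}=1$ and $x_a>0$. In particular, $S_0$ has no triple root.

On real monic polynomials of degree $s+1$, solve

$$
\partial_\varepsilon S_\varepsilon=-\sigma\,(w\bmod S_\varepsilon)
$$

with initial value $S_0$. The remainder has degree at most $s$ and depends polynomially on the coefficients of $S_\varepsilon$, so a smooth local solution exists. A simple root $x$ moves according to

$$
\frac{dx}{d\varepsilon}=\frac{\sigma w(x)}{S_\varepsilon'(x)}.
\tag{3}
$$

At a simple root $x_a$ of $S_0$, the derivative $S_0'(x_a)$ has sign $(-1)^{s-a}$, so the initial velocity has sign $e_a$. A root at $0$ is not lowerable, and it therefore moves to the right.

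At a double root $x=x_a=x_{a+1}$, the polynomial $S_0$ has sign $(-1)^{s-a-1}$ on both sides. Since $e_{a+1}=1$, this is also the sign of $\sigma w(x)$. Now

$$
S_\varepsilon(x)=-\varepsilon\sigma w(x)+O(\varepsilon^2)
$$

has the opposite sign for small $\varepsilon>0$. So the double root splits into two real roots.

For small $\varepsilon>0$, the polynomial $S_\varepsilon$ thus has $s+1$ simple roots in $(0,1)$. Substitute them for $x_0,\dots,x_s$ and sort the weights to obtain $\beta(\varepsilon)$. For small $\varepsilon$, this point is compatible with $\alpha$.

Let $\Psi$ be an antiderivative of $t^m/w$ near the weights of $\alpha$. Then $D_m=\sum_j\Psi(\beta_j)-\sum_j\Psi(\alpha_j)$, which is unaffected by sorting. For $\varepsilon>0$, equation (3) and Lagrange interpolation give

$$
\frac{dD_m}{d\varepsilon}=\sigma\sum_{S_\varepsilon(x)=0}\frac{x^m}{S_\varepsilon'(x)}=
\begin{cases}0,&m<s,\\ \sigma,&m=s.\end{cases}
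$$

Each $D_m$ is continuous and vanishes at $\varepsilon=0$, so the claim follows. ∎

**5) Chains and the sets $\Gamma_s^\pm$.** For the rest of this appendix, $w$ is the polynomial of Section 3.1, which is positive on $[0,1)$.

**Lemma 4.** *For $1\le s\le n-1$, a point $\alpha$ has no $\sigma$-chain of length $s+1$ if and only if $\alpha\in\Gamma_s^\sigma$. Furthermore,*

$$
\Gamma_{2r}^-\cap\Gamma_{2r}^+=\Gamma_{2r-1}^-\cup\Gamma_{2r-1}^+ .
\tag{4}
$$

*Proof.* For a finite set $B$ of integers, let $\nu(B)$ be the largest size of a subset with no two consecutive elements. Suppose $B$ lies in an integer interval with at least $2p$ elements. We claim that $\nu(B)\le p$ exactly when $B$ is covered by $p$ disjoint pairs $\{j,j+1\}$ in that interval.

Such a cover clearly gives $\nu(B)\le p$. For the converse, use induction on the size of the interval. The cases $p=0$ and size $2p$ are immediate. Otherwise, if the first element is not in $B$, delete it. If it is in $B$, use the first two elements as a pair. The remaining part of $B$ has $\nu\le p-1$, and induction applies.

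Write $J=J(\alpha)$ and $p=\lfloor s/2\rfloor$. A negative chain of length $s+1$ has $p+1$ indices with $e_a=-1$. They lie in $J$ and no two are consecutive. If $s$ is odd, each is preceded by another index of the chain, so none equals $1$.

Conversely, take $p+1$ elements of $J$ with these properties. Insert the raisable index $j-1$ before each of them, except before the first when $s$ is even. This gives a negative chain of length $s+1$. The covering claim, applied to $\{1,\dots,n\}$ for even $s$ and to $\{2,\dots,n\}$ for odd $s$, settles the case $\sigma=-1$.

The index $n$ is always raisable. A positive chain of length $s+1$ therefore exists exactly when there is a negative chain of length $s$ within $\{1,\dots,n-1\}$. The same argument, with $n-1$ and $s-1$, settles the case $\sigma=1$.

In particular, the four sets in (4), from left to right, are described by

$$
\nu(J)\le r,\qquad \nu(J\setminus\{1,n\})\le r-1,\qquad \nu(J\setminus\{1\})\le r-1,\qquad \nu(J\setminus\{n\})\le r-1 .
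$$

Either of the last two conditions implies the first two. Conversely, assume the first two. Since $n\ge2r+1$, we have $J\ne\{1,\dots,n\}$. Thus no run of consecutive elements of $J$ contains both $1$ and $n$. As $\nu$ is additive over maximal runs,

$$
\nu(J\setminus\{1\})+\nu(J\setminus\{n\})=\nu(J)+\nu(J\setminus\{1,n\})\le2r-1 .
$$

One of the terms on the left is therefore at most $r-1$. ∎

**6) The inequalities and part (a).** For $1\le s\le2r$, put

$$
X_s=\{\alpha\in\Delta:\ M_m(\alpha)=c_m\text{ for }0\le m<s\}.
$$

The function $M_0$ is continuous and nonnegative on the convex set $\Delta$. It vanishes at $0$ and tends to infinity as $\alpha_n\to1$. Hence every $X_s$ is compact, and $X_1\ne\emptyset$ exactly when $c_0\ge0$.

Suppose $X_s\ne\emptyset$, and fix $\sigma$. On each connected component, $\sigma M_s$ attains a maximum. By Lemma 3, a maximizer has no $\sigma$-chain of length $s+1$, so it lies in $\Gamma_s^\sigma$ by Lemma 4. By Lemma 2, every $\alpha\in X_s\cap\Gamma_s^\sigma$ satisfies

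$$
\sigma M_s(\beta)<\sigma M_s(\alpha)\qquad\text{for all }\beta\in X_s\setminus\{\alpha\}.
$$

It follows that $X_s\cap\Gamma_s^\sigma$ is a single point $\alpha^{s,\sigma}$, and that every component contains it. So $X_s$ is connected, and

$$
M_s(X_s)=\bigl[M_s(\alpha^{s,-}),\,M_s(\alpha^{s,+})\bigr].
$$

For $s<2r$, the set $X_{s+1}$ is thus nonempty exactly when $X_s$ is nonempty and $(\mathrm I_s)$ holds. By (2), $X_{2r}$ is the set of realizations. This proves necessity and sufficiency.

Finally, $t^{2r}/w(t)-1/(1-t)=P(t)/w(t)$ with $\deg P<2r$. Hence $M_{2r}+\log E$ is constant on $X_{2r}$, and the case $s=2r$ proves (a).

**7) The boundary: part (b).** Every realization satisfies

$$
1-\alpha_n\ge E(\alpha)=\prod_j|\lambda_1-\alpha_j|\ge(\operatorname{Im}\lambda_1)^n .
\tag{5}
$$

If points of $R_{\mathbf k}$ converge in $\mathbb C_+^r$, their realizations therefore stay in a compact subset of $\Delta$. Every accumulation point of these realizations realizes the limit. So $R_{\mathbf k}$ is closed.

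*(ii) $\Leftrightarrow$ (iii).* By (a), the realization is unique exactly when $\alpha^{2r,-}=\alpha^{2r,+}$. By (4), this is equivalent to (iii).

*(i) $\Rightarrow$ (iii).* Suppose (iii) fails. By Lemma 4, a realization has a chain of length $2r+1$. Lemma 3 then gives a realization with at least $2r$ distinct positive weights $x_1,\dots,x_{2r}$. The Jacobian of $(M_0,\dots,M_{2r-1})$ in these weights is $\bigl(x_a^m/w(x_a)\bigr)_{m,a}$, which is invertible.

Both $M_m$ and $c_m$ depend smoothly on $\boldsymbol\lambda$. By the implicit function theorem, the equations $M_m=c_m$ remain solvable for all nearby tuples, with these weights in $(0,1)$ and the others fixed. Sorting gives realizations. So $\boldsymbol\lambda$ is an interior point.

*(iii) $\Rightarrow$ (i).* Let $\alpha\in\Gamma_{2r-1}^\sigma$ realize $\boldsymbol\lambda$. Keep $\alpha$ fixed, and regard (2) as a function of a variable tuple $\boldsymbol\lambda'$. This function vanishes at $\boldsymbol\lambda$, where its derivative is

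$$
T_{\boldsymbol\lambda}\circ\operatorname{diag}\bigl(L_\alpha'(\lambda_1),\dots,L_\alpha'(\lambda_r)\bigr).
$$

This map is invertible by Steps 1 and 2. Hence there are tuples $\boldsymbol\lambda'$ arbitrarily close to $\boldsymbol\lambda$ at which (2) equals $(0,\dots,0,-\sigma\varepsilon)$ with $\varepsilon>0$.

For the moments belonging to such a tuple, $\alpha$ is the point $\alpha^{2r-1,\sigma}$, and $\sigma c_{2r-1}>\sigma M_{2r-1}(\alpha)$. Thus $(\mathrm I_{2r-1})$ fails, and $\boldsymbol\lambda'\notin R_{\mathbf k}$. So $\boldsymbol\lambda$ is a boundary point.

**8) The shape of the region: part (c).** We use two classical results.

*Prescribed critical values* (see [14, Theorem 1]). Given $h_2,\dots,h_n\ge0$, there is a real polynomial of degree $n$, with positive leading coefficient and only real zeros, whose critical values are $(-1)^{n-j+1}h_j$ for $j=2,\dots,n$. Here the critical points are listed in increasing order with multiplicity. The polynomial is unique up to an increasing affine change of the variable.

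*Gale's evenness condition* (see [15, Theorem 0.7]). For $s<n$, the facets of $C(n,s)=\operatorname{conv}\{(j,\dots,j^s):1\le j\le n\}$ are the simplices indexed by the $s$-element sets of types $-$ and $+$.

The sets $I$ of type $+$ index the upper facets, since $\prod_{j\in I}(t-j)$ is negative at the other integers $t\in\{1,\dots,n\}$. The upper facets of $C(n,2r)$ project to a triangulation of $C(n,2r-1)$. Consequently, the map

$$
u\longmapsto\sum_ju_j(1,j,\dots,j^{2r-1})
\tag{6}
$$

is a homeomorphism onto $K$ from the set of $u\in[0,\infty)^n$ whose support lies in a $2r$-element set of type $+$.

We next show that $h=(h_1,\dots,h_n)$ is a homeomorphism from $\Delta$ onto $[0,\infty)^n$. We have $h_1=|f_\alpha(0)|$, while $h_2,\dots,h_n$ are the moduli of the critical values of $f_\alpha$. Given a target $h$, take a polynomial with the corresponding critical values. There is exactly one point at or to the left of its first zero where its modulus is $h_1$. There is exactly one point to the right of its last zero where its value is $1$. Moving these points to $0$ and $1$ fixes the affine change of variable and gives a unique $f_\alpha$. So the continuous map $h$ is bijective.

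If $h(\alpha)$ stays bounded, then $f_\alpha$ stays bounded on $[0,1]$. Since the degree is fixed, so does $f_\alpha'(1)=\sum_j(1-\alpha_j)^{-1}$. Hence $h$ is proper, and it is a homeomorphism.

Now let

$$
U=\{\alpha\in\Delta:\ h_{n-2k_l+1}(\alpha)<1\text{ for all }l\}.
$$

By Lemma 1, each $\alpha\in U$ realizes exactly one tuple in $R_{\mathbf k}$, and no other $\alpha$ realizes any. This tuple depends continuously on $\alpha$, because its entries are simple eigenvalues. By (a), the resulting map $U\cap\Gamma_{2r}^+\to R_{\mathbf k}$ is bijective. Its inverse is continuous by (5), the closedness of $\Gamma_{2r}^+$ in $\Delta$, and uniqueness.

Put $u_j=h_j/(1-h_j)$ for the indices $j=n-2k_l+1$, and $u_j=h_j$ for the others. This is a homeomorphism $U\to[0,\infty)^n$ under which the support of $u$ is $J(\alpha)$. Composing these maps with (6) gives a homeomorphism $R_{\mathbf k}\to K$.

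Let $I$ be a $(2r-1)$-element set of either type. By (4), the family $\{J(\alpha)\subseteq I\}$ lies in $\Gamma_{2r}^+$. The tuples it realizes are mapped onto the cone spanned by the vectors indexed by $I$. By Gale's condition, these cones are exactly the facets of $K$. This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

**1) Moment equations.** Fix $\alpha\in X$. We claim that $\beta\in\Delta$ lies in $X$ exactly when it is compatible with $\alpha$ and $D_m(\alpha,\beta)=0$ for all $m<s$.

If $\beta\in X$, each real root of $q$ has the same number of weights above it in $\alpha$ and in $\beta$, and it equals none of the weights. So the two points are compatible. For any compatible $\beta$, the function

$$
H(x)=\sum_j\int_{\alpha_j}^{\beta_j}\Bigl(\frac1{t-x}-\frac1{t-1}\Bigr)dt
$$

is analytic near the roots of $q$ and commutes with conjugation. It satisfies $e^H=f_\beta/f_\alpha$, and it equals $L_\beta-L_\alpha$ at the roots in $\mathbb C_+\cup\mathbb R$. Since $q$ divides $f_\alpha-1$, we have $\beta\in X$ exactly when $H$ vanishes at each root $\lambda$ of $q$ to order at least its multiplicity $d_\lambda$.

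These conditions say that $\sum_j\int_{\alpha_j}^{\beta_j}$ annihilates the functions

$$
\frac1{t-\lambda}-\frac1{t-1},\qquad \frac1{(t-\lambda)^p}\quad(2\le p\le d_\lambda).
$$

These $s$ functions form a basis of $\{P/w:\ P\in\mathbb C[t],\ \deg P<s\}$, which proves the claim.

Since $t^s/w-1/(1-t)=(t^s-q)/w$ also belongs to this space,

$$
D_s(\alpha,\beta)=\log\frac{E(\alpha)}{E(\beta)}\qquad(\alpha,\beta\in X).
\tag{7}
$$

**2) The normal form.** The condition $q\mid\chi_\alpha$ is closed in $\Delta$. Under this condition no root of $q$ is a weight, so the winding numbers are locally constant. Hence $X\cap\{E\ge\delta\}$ is compact for every $\delta>0$, and $E$ attains a maximum on each component of $X$.

By Lemma 3 and (7), a maximizer has no negative chain of length $s+1$. By Lemma 2 and (7), any point without such a chain is the strict global maximizer of $E$ on $X$. So exactly one such point $\alpha$ exists, and $X$ is connected.

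If $\alpha$ had $s+1$ distinct positive weights, we could choose the first or the last index of each, according to the required sign $e_a$. This would give a negative chain. So it has at most $s$.

**3) Uniqueness.** If $\alpha$ has a positive chain of length $s+1$, Lemma 3 gives further points of $X$. Conversely, any other $\beta\in X$ has $D_s(\alpha,\beta)>0$ by (7), and Lemma 2 gives a positive chain. ∎

## Appendix C: Proof of Theorem 3

Condition 2 clearly implies condition 1.

**1) Condition 1 $\Rightarrow$ condition 3.** Suppose that $Y=\sum_ly_lg_l$ is nonnegative on $[0,1)$, with $y\ne0$. Its derivative is a rational function with a pole at each $\lambda_l$ for which $y_l\ne0$. So $Y$ has finitely many zeros.

Every realization satisfies $\sum_jg_l(\alpha_j)=0$ for all $l$, and hence $\sum_jY(\alpha_j)=0$. Its weights are therefore zeros of $Y$. For each $n$ and $\mathbf k$, the set of realizations is thus finite. If it is nonempty, it is a single point by Theorem 1(a), and $\boldsymbol\lambda$ is a boundary point by Theorem 1(b).

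**2) Condition 3 $\Rightarrow$ condition 2.** Put $g=(g_1,\dots,g_r)$. By the supporting hyperplane theorem, $0$ is an interior point of the convex hull of $g((0,1))$.

Choose distinct $x_1,\dots,x_{2r}\in(0,1)$. For small $\varepsilon>0$, the vector $-\varepsilon\sum_ag(x_a)$ lies in that convex hull. After adding finitely many further points, we obtain distinct $x_1,\dots,x_N\in(0,1)$ and numbers $p_a>0$ with

$$
\sum_ap_a=1,\qquad\sum_ap_ag(x_a)=0 .
$$

At this choice of $(x,p)$, the functions

$$
\Phi_l(x,p)=\sum_ap_a\operatorname{Log}\frac{\lambda_l-x_a}{1-x_a}
$$

take values $2\pi i\theta_l$ with $0<\theta_l<1/2$. By (1), the Jacobian of $T_{\boldsymbol\lambda}\circ\Phi$ in $x_1,\dots,x_{2r}$ is $\bigl(p_ax_a^m/w(x_a)\bigr)_{m,a}$, which is invertible.

For large $n$, choose positive integers $n_a$ with sum $n$ and $n_a/n\to p_a$. Choose also integers $k_l$ with $k_l/n\to\theta_l$. For all sufficiently large $n$, the implicit function theorem gives distinct $x_a'\in(0,1)$ such that

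$$
\Phi_l\bigl(x',(n_a/n)_a\bigr)=2\pi ik_l/n\qquad(1\le l\le r).
$$

Let $\alpha\in\Delta$ consist of $n_a$ copies of each $x_a'$. Then $L_\alpha(\lambda_l)=2\pi ik_l$, and the $k_l$ are distinct by Lemma 1. Since $|J(\alpha)|\ge2r$, this realization does not lie in $\Gamma_{2r-1}^-\cup\Gamma_{2r-1}^+$. By Theorem 1(b), $\boldsymbol\lambda$ is an interior point of $R_{\mathbf k}$. ∎
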